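\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assup}[theorem]{Assumptions}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exm}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\HH}{\mathcal H}
\newcommand{\CC}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\EP}{EP(f,\mathcal C)}
\DeclareMathOperator*{\argmin}{argmin}

\title[Equilibrium Problems without the Lipschitz-Type Condition]
{Solving Equilibrium Problems by a Self-Adaptive Inertial Method without the Lipschitz-Type Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Equilibrium problems; Hilbert space; self-adaptive stepsize; inertial and correction terms; non-Lipschitz bifunction; weak convergence; convergence rate}
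\subjclass[2020]{47J25, 47H05, 65K15, 90C33}

\begin{document}

\begin{abstract}
Nwakpa, Izuchukwu, Okeke, Uzun Ozsahin and Adamu proved that a self-adaptive subgradient extragradient method with inertial and correction terms converges weakly for pseudomonotone equilibrium problems satisfying a Lipschitz-type condition. We dispense with that condition, without adding a linesearch or prescribing diminishing stepsizes. The hypothesis that replaces it holds for a variational inequality whenever the operator is uniformly continuous on bounded sets and grows at most linearly. The stepsizes may then tend to zero. Nevertheless, the unmodified method converges weakly for monotone bifunctions, with no weak continuity assumption, and it converges for pseudomonotone bifunctions in finite dimension. For pseudomonotone bifunctions in infinite dimension we show that it can fail, and that one extra scalar term in the stepsize rule restores weak convergence. With a suitable correction factor, every inertial factor in $[0,1)$ is allowed. We also obtain a residual rate under a H\"older-type condition with unknown exponent, and a linear rate with nonzero inertia.
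\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Let $\CC$ be a nonempty closed convex set in a real Hilbert space $\HH$, and let $f:\HH\times\HH\to\R$ satisfy $f(z,z)=0$ for $z\in\CC$. The equilibrium problem (EP) is to
\begin{equation}\label{EP}
\text{find }\bar v\in\CC\text{ such that }f(\bar v,z)\ge0\quad\forall z\in\CC .
\end{equation}
We write $\EP$ for its solution set. Convex programs, variational inequalities, saddle point problems and Nash games can all be put in this form \cite{BO}.

A basic tool for pseudomonotone problems is Korpelevich's extragradient method \cite{Kor}, which Quoc, Muu and Nguyen \cite{QMN} carried over to \eqref{EP}. In the subgradient extragradient method \cite{CGR,DIS}, the second of its two convex subproblems is solved over a half-space. The usual analysis of both methods rests on the \emph{Lipschitz-type condition}
\begin{equation}\label{LT}
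f(w,y)-f(w,z)-f(z,y)\le\kappa_1\|w-z\|^2+\kappa_2\|z-y\|^2 .
\end{equation}
Self-adaptive stepsizes, as in the inertial methods of \cite{IOZ,SITV}, spare the user from knowing $\kappa_1$ and $\kappa_2$. The constants must still exist, because the proofs use them to bound the stepsizes away from zero.

Recently, Nwakpa \textit{et al.} \cite{NIOOA} applied the self-adaptive subgradient extragradient step at the point
\begin{equation}\label{wn}
w_n=y_n+\alpha(y_n-y_{n-1})+\delta(1+\alpha)(w_{n-1}-y_n)-\alpha\delta(w_{n-2}-y_{n-1}),
\end{equation}
which carries one inertial term and two correction terms. Their main result \cite[Theorem 3.8]{NIOOA} gives weak convergence when $f$ is pseudomonotone, is weakly upper semicontinuous in its first variable, and satisfies \eqref{LT} on $\HH$. The parameters must satisfy either $\alpha=0<\delta<1$ or
\begin{equation}\label{old}
0<\alpha\le\frac12,\qquad
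\max\left\{\frac{2\alpha}{1+\alpha},\frac{\alpha^2+2-\sqrt{\alpha^4-8\alpha^3-8\alpha^2+4}}{2\alpha}\right\}<\delta<1 .
\end{equation}
For strongly pseudomonotone $f$ they also obtain a linear rate when $\alpha=0$ \cite[Theorem 4.1]{NIOOA}.

Condition \eqref{LT} already fails for the operator $x\mapsto\operatorname{sign}(x)\sqrt{|x|}$ on the line. For equilibrium problems there are two standard ways to avoid it. One is a linesearch \cite{DHF,QMN}, which adds an inner loop. The other is a prescribed diminishing stepsize, which comes with an extra hypothesis such as paramonotonicity or strong pseudomonotonicity \cite{SS,Vinh}.

More is known for variational inequalities. Dang and Lan \cite{DL} treat H\"older operators in $\R^m$ with stepsizes computed from the H\"older data, and continuous operators with a linesearch. Universal methods with AdaGrad-type stepsizes are studied in \cite{BL,CRSN}. Recent parameter-free methods cover Lipschitz, locally Lipschitz or generalized smooth operators \cite{CLH,OTL,SK}. Other self-adaptive iterations have been proposed for non-Lipschitz pseudomonotone operators; see, for instance, \cite{OAM}. Closest in spirit to our work is the result of Oikonomidis \textit{et al.} \cite{OLLTP} that adaptive proximal gradient methods for convex minimization still converge when the gradient is only locally H\"older. None of these results covers the method of \cite{NIOOA}. We know of no convergence theorem for its stepsize rule that allows the stepsizes to vanish, even when $\alpha=\delta=0$.

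In this paper we replace \eqref{LT} by two of its consequences, a growth condition (G) and a qualitative continuity condition (U); see Definition \ref{defGU}. We also give the stepsize rule a parameter $\theta\ge0$, where $\theta=0$ is the method of \cite{NIOOA}. Our contributions are the following.
\begin{itemize}
\item For every $\theta>0$, the conclusion of \cite[Theorem 3.8]{NIOOA} holds without the Lipschitz-type condition (Theorem \ref{main}). No further subproblem or evaluation of $f$ is needed.
\item For $\theta=0$, the same is true if $\HH$ is finite dimensional or if $f$ is monotone. In the monotone case, weak upper semicontinuity is not needed either. In the remaining case, a computable subsequence converges weakly to a solution.
\item These results hold in a parameter region that contains \eqref{old} and reaches every $\alpha\in[0,1)$. The linear rate extends to the whole region. Under a H\"older-type condition with unknown exponent $\nu$, the best residual after $N$ steps is $o(N^{-\nu/2})$.
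\item Counterexamples show that neither (G) nor (U) can be omitted, and that for $\theta=0$ the whole sequence need not converge weakly in the remaining case above.
\end{itemize}

The paper is arranged as follows. Section \ref{pre} contains definitions and auxiliary lemmas. Section \ref{mainsec} states the method and proves weak convergence. Rates are derived in Section \ref{rate}, and Section \ref{examples} gives the examples.

\section{Preliminaries}\label{pre}

Strong and weak convergence are written $\to$ and $\rightharpoonup$. A weak cluster point is the weak limit of a subsequence. We write $\partial g$ for the subdifferential of a convex function $g$, and $\mathcal N_D$ for the normal cone of a convex set $D$.

\begin{definition}
The bifunction $f$ is called, on $\CC$,
\begin{enumerate}
\item[i.] \emph{monotone} if $f(y,z)+f(z,y)\le0$ for all $y,z\in\CC$;
\item[ii.] \emph{pseudomonotone} if $f(y,z)\ge0$ implies $f(z,y)\le0$ for all $y,z\in\CC$;
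\item[iii.] \emph{$\beta$-strongly pseudomonotone}, with $\beta>0$, if $f(y,z)\ge0$ implies $f(z,y)\le-\beta\|y-z\|^2$ for all $y,z\in\CC$.
\end{enumerate}
\end{definition}

\begin{definition}\label{defGU}
For $(w,z,y)\in\HH\times\CC\times\HH$ put
\[
\Delta(w,z,y)=f(w,y)-f(w,z)-f(z,y),\qquad d(w,z,y)=\big(\|w-z\|^2+\|y-z\|^2\big)^{1/2}.
\]
Omitting the arguments, we consider the following conditions.
\begin{enumerate}
\item[(G)] There is $K>0$ such that $\Delta\le Kd\,(1+\|w\|+d)$ for all triples.
\item[(U)] For every bounded set of triples and every $\varepsilon>0$, there is $d_*>0$ such that $\Delta\le\varepsilon d$ for all triples in that set with $d\le d_*$.
\item[(H$_\nu$)] For every bounded set of triples there is $L>0$ such that $\Delta\le Ld^{1+\nu}$ on that set. Here $\nu\in(0,1]$.
\end{enumerate}
\end{definition}

\begin{remark}\label{remVI}
The Lipschitz-type condition \eqref{LT} on $\HH$ gives $\Delta\le\max\{\kappa_1,\kappa_2\}d^2$, so it implies (G) and (H$_1$). Each (H$_\nu$) implies (U).

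For a mixed variational inequality we have $f(w,y)=\langle Aw,y-w\rangle+\varphi(y)-\varphi(w)$, and hence
\[
\Delta(w,z,y)=\langle Aw-Az,y-z\rangle .
\]
Thus (G) holds if $\|Ax\|\le c(1+\|x\|)$ for some $c$, and (U) holds if $A$ is uniformly continuous on bounded sets. In $\R^m$, every continuous operator of at most linear growth qualifies.
\end{remark}

\begin{lemma}[\cite{BC}]\label{prox}
Let $D\subset\HH$ be nonempty, closed and convex, let $g:\HH\to\R$ be convex and lower semicontinuous, and let $\lambda>0$ and $w\in\HH$. Then $\lambda g+\frac12\|\cdot-w\|^2$ has a unique minimizer $z$ over $D$, and there is $v\in\partial g(z)$ with $w-\lambda v-z\in\mathcal N_D(z)$. In particular,
\[
\lambda\big(g(q)-g(z)\big)\ge\langle w-z,q-z\rangle\quad\forall q\in D .
\]
\end{lemma}

\begin{lemma}[\cite{BC}]\label{elem}\leavevmode
\begin{enumerate}
\item[(i)] For $x,y\in\HH$ and $t\in\R$, $\ \|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2$.
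\item[(ii)] Let $a_n,b_n,c_n\ge0$ satisfy $\sum b_n<\infty$ and $a_{n+1}\le(1+b_n)a_n-c_n$ for large $n$. Then $\{a_n\}$ converges and $\sum c_n<\infty$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\cite{Opial}]\label{opial}
Let $S\subset\HH$ be nonempty, and suppose that $\lim\|z_n-\bar v\|$ exists for each $\bar v\in S$. Then $\{z_n\}$ has at most one weak cluster point in $S$. If all its weak cluster points lie in $S$, it converges weakly to a point of $S$.
\end{lemma}

The next lemma is classical for upper hemicontinuous bifunctions \cite{BO,CH}. We adapt the argument so that (U) takes the place of hemicontinuity. Define
\[
\Gamma=\{(q,\xi)\in\CC\times\HH:\ f(q,z)\ge\langle\xi,z-q\rangle\ \ \forall z\in\CC\}.
\]

\begin{lemma}\label{minty}
Let $f$ be monotone on $\CC$ and satisfy {\rm(U)}, and let each $f(w,\cdot)$ be convex and lower semicontinuous.
\begin{enumerate}
\item[(i)] If $x\in\CC$ and $f(z,x)\le0$ for all $z\in\CC$, then $x\in\EP$.
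\item[(ii)] For every $x\in\HH$ and $h>0$ there is $(q,\xi)\in\Gamma$ with $q+h\xi=x$.
\item[(iii)] If $(q,\xi),(q',\xi')\in\Gamma$ and $z\in\CC$, then $f(z,q)\le\langle\xi,q-z\rangle$ and $\langle\xi-\xi',q-q'\rangle\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $y\in\CC$ and $x_t=x+t(y-x)$. For $0<t\le\frac12$, the point $x_t$ is the midpoint of $x$ and $x_{2t}$. By convexity,
\[
0\le f(x_t,x)+f(x_t,x_{2t})=2f(x_t,x)+f(x,x_{2t})+\Delta(x_t,x,x_{2t})\le2tf(x,y)+\Delta(x_t,x,x_{2t}).
\]
Since $d(x_t,x,x_{2t})=\sqrt5\,t\|y-x\|$, condition (U) gives $\limsup_{t\downarrow0}\Delta(x_t,x,x_{2t})/t\le0$. Hence $f(x,y)\ge0$.

(ii) The bifunction $g(a,b)=hf(a,b)+\frac12\|b-x\|^2-\frac12\|a-x\|^2$ satisfies the hypotheses of the lemma, because passing from $f$ to $g$ multiplies $\Delta$ by $h$. For $a\in\CC$, the set $D_a=\{b\in\CC:g(a,b)\le0\}$ is closed, convex and bounded, hence weakly compact. Let $a_1,\dots,a_m\in\CC$, and let $s,t$ range over the unit simplex of $\R^m$. Von Neumann's minimax theorem and monotonicity give
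\[
\min_t\max_s\sum_{i,j}s_it_jg(a_i,a_j)=\max_s\min_t\sum_{i,j}s_it_jg(a_i,a_j)\le\max_s\sum_{i,j}s_is_jg(a_i,a_j)\le0 .
\]
For a minimizing $t$, convexity shows that $\sum_jt_ja_j$ belongs to every $D_{a_i}$. By compactness there is $q\in\bigcap_{a\in\CC}D_a$. By (i), $g(q,b)\ge0=g(q,q)$ for all $b\in\CC$. So $q$ minimizes $hf(q,\cdot)+\frac12\|\cdot-x\|^2$ over $\CC$, and Lemma \ref{prox} gives $(q,(x-q)/h)\in\Gamma$.

(iii) We have $f(z,q)\le-f(q,z)\le\langle\xi,q-z\rangle$. Taking $z=q'$ gives $\langle\xi',q-q'\rangle\le f(q',q)\le\langle\xi,q-q'\rangle$.
\end{proof}

\section{Main Results}\label{mainsec}

We keep the labels of \cite{NIOOA}, where (B2) is the Lipschitz-type condition on $\HH$.

\begin{assup}\label{AB}\leavevmode
\begin{itemize}
\item[(B1)] $f(z,z)=0$ for $z\in\CC$, and $f$ is pseudomonotone on $\CC$.
\item[(B2$'$)] $f$ satisfies (G) and (U).
\item[(B3)] $f(w,\cdot)$ is convex and lower semicontinuous on $\HH$ for each $w\in\HH$.
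\item[(B5)] $\EP\ne\emptyset$.
\end{itemize}
\end{assup}

We state (B3) on $\HH$ because the method, here as in \cite{NIOOA}, uses $f(w_n,\cdot)$ at points $w_n\notin\CC$ and minimizes over half-spaces containing $\CC$. The following condition is \emph{not} a standing assumption and will be named when it is used.
\begin{itemize}
\item[(B4)] If $z_n\in\CC$ and $z_n\rightharpoonup z$, then $\limsup f(z_n,q)\le f(z,q)$ for each $q\in\CC$.
\end{itemize}

\begin{assup}\label{AP}
The parameters $\alpha\in[0,1)$, $\mu\in(0,1)$ and $\delta\in\R$ satisfy
\begin{equation}\label{par}
0<1-\delta<\frac{2}{1+k_\mu}\cdot\frac{(1-\alpha)^2}{1-\alpha+2\alpha^2},\qquad\text{where } k_\mu=\sqrt{\frac{\mu}{2-\mu}}\in(0,1).
\end{equation}
\end{assup}

\begin{algo}\label{ALG}
Self-adaptive subgradient extragradient method with inertia, correction and stepsize recovery.
\smallskip\hrule\smallskip

\noindent\textbf{STEP 0:} Choose $\alpha,\delta,\mu$ satisfying \eqref{par}, $\theta\ge0$, $\lambda_0>0$ and $w_{-2},w_{-1},y_{-1},y_0\in\HH$. Put $G_0=1$ and $n=0$.

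\noindent\textbf{STEP 1:} Form $w_n$ by \eqref{wn} and compute
\[
z_n=\argmin_{z\in\CC}\Big\{\lambda_nf(w_n,z)+\tfrac12\|z-w_n\|^2\Big\}.
\]

\noindent\textbf{STEP 2:} Take $v_n\in\partial f(w_n,\cdot)(z_n)$ with $w_n-\lambda_nv_n-z_n\in\mathcal N_\CC(z_n)$, and compute
\begin{gather*}
T_n=\{x\in\HH:\langle w_n-\lambda_nv_n-z_n,x-z_n\rangle\le0\},\\
y_{n+1}=\argmin_{z\in T_n}\Big\{\lambda_nf(z_n,z)+\tfrac12\|z-w_n\|^2\Big\}.
\end{gather*}

\noindent\textbf{STEP 3:} With $\Delta_n=\Delta(w_n,z_n,y_{n+1})$ and $d_n=d(w_n,z_n,y_{n+1})$, put
\begin{equation}\label{step}
G_{n+1}=G_n+d_n^2,\qquad p_n=\frac{\theta d_n^2}{G_nG_{n+1}},\qquad
\lambda_{n+1}=\min\left\{\sqrt{\lambda_n^2+p_n},\ \frac{\mu d_n^2}{2\Delta_n}\right\},
\end{equation}
where the last fraction is read as $+\infty$ if $\Delta_n\le0$. Increase $n$ by one and return to Step 1.
\smallskip\hrule
\end{algo}

\begin{remark}
By Lemma \ref{prox}, the steps are well defined and $\CC\subset T_n$. Since $d_n=0$ forces $\Delta_n=0$, every $\lambda_n$ is positive. For $\theta=0$ we obtain the algorithm of \cite{NIOOA}, whose stopping test $z_n=w_n$ we omit. The idea of allowing summable increases of the stepsize is taken from Liu and Yang \cite{LY}. What matters below is that our increase $p_n$ is tied to $d_n^2$.
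\end{remark}

\begin{remark}\label{rempar}
Every $\alpha\in[0,1)$ satisfies \eqref{par} once $\delta$ is close enough to $1$. Also, \eqref{par} holds for all parameters allowed in \cite{NIOOA}. This is clear if $\alpha=0<\delta<1$. Under \eqref{old}, $\delta$ lies between the roots of $\alpha t^2-(\alpha^2+2)t+3\alpha+2\alpha^2$. Using $\delta^2\ge2\delta-1$, we get
\[
2\alpha(1+\alpha)<\delta(2-2\alpha+\alpha^2)\le2\delta(1-\alpha+2\alpha^2).
\]
This says that $1-\delta<(1-\alpha)^2/(1-\alpha+2\alpha^2)$, which is stronger than \eqref{par}.

The form of \eqref{par} is not new. It is the trade-off between inertia and relaxation found by Attouch and Cabot \cite{AC} for the proximal method, and by Bo\c t, Sedlmayer and Vuong \cite{BSV} for Tseng's method with a Lipschitz operator.
\end{remark}

As in \cite{NIOOA}, let $u_n=(1-\delta)y_n+\delta w_{n-1}$. We also put
\[
\rho=1-\delta,\qquad\gamma=\frac{\rho}{1-\alpha},\qquad s_n=u_n-u_{n-1},\qquad x_n=\frac{u_n-\alpha u_{n-1}}{1-\alpha},\qquad r_n=\frac{d_n}{\lambda_n},
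\]
and call $r_n$ the \emph{residual}. Direct substitution gives
\begin{align}
w_n&=u_n+\alpha s_n,& u_{n+1}-w_n&=s_{n+1}-\alpha s_n=\rho(y_{n+1}-w_n),\label{id1}\\
x_n-w_n&=\frac{\alpha^2}{1-\alpha}s_n,& x_{n+1}-x_n&=\gamma(y_{n+1}-w_n).\label{id2}
\end{align}
Note that $\|y_{n+1}-w_n\|\le\sqrt2\,d_n$. Assumptions \ref{AB} and \ref{AP} are in force for the rest of this section.

\begin{lemma}\label{onestep}
For all $n\ge0$ and $q\in\CC$,
\begin{equation}\label{key}
\lambda_nf(z_n,q)+\lambda_n\Delta_n\ge\langle w_n-y_{n+1},q-z_n\rangle+\|y_{n+1}-z_n\|^2 .
\end{equation}
Consequently,
\begin{gather}
\lambda_n\Delta_n\ge\|y_{n+1}-z_n\|^2\ge0,\label{pos}\\
f(z_n,q)\ge-\sqrt2\,r_n\|q-z_n\|-\Delta_n,\label{gap}\\
\|y_{n+1}-q\|^2\le\|w_n-q\|^2-d_n^2+2\lambda_n\Delta_n+2\lambda_nf(z_n,q).\label{fej}
\end{gather}
\end{lemma}

\begin{proof}
Since $v_n$ is a subgradient and $y_{n+1}\in T_n$,
\[
\lambda_n\big(f(w_n,y_{n+1})-f(w_n,z_n)\big)\ge\lambda_n\langle v_n,y_{n+1}-z_n\rangle\ge\langle w_n-z_n,y_{n+1}-z_n\rangle .
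\]
Since $q\in T_n$, Lemma \ref{prox} gives
\[
\lambda_n\big(f(z_n,q)-f(z_n,y_{n+1})\big)\ge\langle w_n-y_{n+1},q-y_{n+1}\rangle .
\]
The sum of these inequalities is \eqref{key}. The choice $q=z_n$ gives \eqref{pos}, and the Cauchy--Schwarz inequality gives \eqref{gap}. Finally, \eqref{fej} follows from \eqref{key} and the identity
\[
\|y_{n+1}-q\|^2-\|w_n-q\|^2=\|y_{n+1}-z_n\|^2-\|w_n-z_n\|^2+2\langle w_n-y_{n+1},q-z_n\rangle .\qedhere
\]
\end{proof}

Inequality \eqref{fej} guarantees progress only when $2\lambda_n\Delta_n<d_n^2$. Without \eqref{LT}, we cannot rule out that this fails infinitely often. However, each failure cuts the stepsize by a fixed factor, and by (G) its cost is of order $\lambda_n^2$. The next lemma makes this precise.

\begin{lemma}\label{bad}
We have $\lambda_n^2\le\lambda_0^2+\theta$ for all $n$. Let $\bar\mu\in(\mu,1)$ and $I=\{n:2\lambda_n\Delta_n>\bar\mu d_n^2\}$. Then $\sum_{n\in I}\lambda_n^2<\infty$, and there is $M_0>0$ such that
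\begin{equation}\label{cost}
d_n^2+\lambda_n\Delta_n\le M_0\lambda_n^2(1+\|w_n\|)^2
\end{equation}
for all but finitely many $n\in I$.
\end{lemma}

\begin{proof}
Since $p_n=\theta(1/G_n-1/G_{n+1})$, we have $\sum p_n\le\theta$, and the first claim follows. The numbers $\lambda_n^2+p_n-\lambda_{n+1}^2$ are nonnegative, and their sum is at most $\lambda_0^2+\theta$. If $n\in I$, then $\Delta_n>0$, $d_n>0$ and $\lambda_{n+1}\le\mu d_n^2/(2\Delta_n)<(\mu/\bar\mu)\lambda_n$. Therefore
\[
\Big(1-\frac{\mu^2}{\bar\mu^2}\Big)\sum_{n\in I}\lambda_n^2\le\sum_{n\in I}(\lambda_n^2+p_n-\lambda_{n+1}^2)\le\lambda_0^2+\theta .
\]
In particular, $4K\lambda_n\le\bar\mu$ for all but finitely many $n\in I$. For such $n$, condition (G) gives
\[
\bar\mu d_n<2K\lambda_n(1+\|w_n\|+d_n)\le2K\lambda_n(1+\|w_n\|)+\tfrac12\bar\mu d_n .
\]
Hence $d_n\le(4K/\bar\mu)\lambda_n(1+\|w_n\|)\le1+\|w_n\|$. Using (G) again,
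\[
\lambda_n\Delta_n\le2K\lambda_nd_n(1+\|w_n\|)\le(8K^2/\bar\mu)\lambda_n^2(1+\|w_n\|)^2 .
\]
These two bounds prove \eqref{cost}.
\end{proof}

The energy in the next proof is the usual one for inertial methods \cite{AA,AC,BSV}.

\begin{lemma}\label{bounded}
The sequences $\{x_n\},\{w_n\},\{y_n\},\{z_n\}$ are bounded, $\lim\|z_n-\bar v\|$ exists for each $\bar v\in\EP$, and
\begin{equation}\label{sums}
\sum_n\Big(\|s_n\|^2+d_n^2+\lambda_n\Delta_n+\|x_n-z_n\|^2+\|x_{n+1}-z_n\|^2\Big)<\infty .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\bar\mu\in(\mu,1)$ so that \eqref{par} still holds with $k=k_{\bar\mu}$ in place of $k_\mu$. Put $\bar\sigma=(1-k)/(1+k)$, so that $1+\bar\sigma=2/(1+k)$. Since $1-\alpha+2\alpha^2=(1-\alpha)^2+\alpha(1+\alpha)$, we can choose $\sigma\in(0,\bar\sigma)$ with
\begin{equation}\label{tau}
\tau:=\frac{1+\sigma}{\rho}-1>\frac{\alpha(1+\alpha)}{(1-\alpha)^2}.
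\end{equation}
Let $I$ be as in Lemma \ref{bad}. Put $e_n=\lambda_n^2$ for $n\in I$ and $e_n=0$ otherwise, so that $\sum e_n<\infty$.

If $n\notin I$, then \eqref{pos} gives $2\|y_{n+1}-z_n\|^2\le\bar\mu d_n^2$, that is, $\|y_{n+1}-z_n\|\le k\|w_n-z_n\|$. The function $(1+t)^2/(1+t^2)$ increases on $[0,1]$, and $1-\bar\mu=(1-k^2)/(1+k^2)$. Hence
\[
\|y_{n+1}-w_n\|^2\le\frac{(1+k)^2}{1+k^2}\,d_n^2=\frac{1-\bar\mu}{\bar\sigma}\,d_n^2 .
\]
With $c_1=(1-\bar\mu)(1-\sigma/\bar\sigma)\in(0,1)$, it follows that
\[
d_n^2-2\lambda_n\Delta_n\ge(1-\bar\mu)d_n^2\ge\sigma\|y_{n+1}-w_n\|^2+c_1d_n^2\qquad(n\notin I).
\]
For $n\in I$ we use instead \eqref{cost} and the bound $\sigma\|y_{n+1}-w_n\|^2+c_1d_n^2\le3d_n^2$. Let $\bar v\in\EP$. In both cases, \eqref{fej} yields for all large $n$
\begin{equation}\label{ystep}
\|y_{n+1}-\bar v\|^2\le\|w_n-\bar v\|^2-\sigma\|y_{n+1}-w_n\|^2+Q_n,
\end{equation}
where
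\[
Q_n=-c_1d_n^2+2\lambda_nf(z_n,\bar v)+2M_0e_n(1+\|w_n\|)^2 .
\]
Since $u_{n+1}=(1-\rho)w_n+\rho y_{n+1}$, Lemma \ref{elem}(i), \eqref{ystep} and \eqref{id1} give
\begin{equation}\label{ustep}
\|u_{n+1}-\bar v\|^2\le\|w_n-\bar v\|^2-\tau\|s_{n+1}-\alpha s_n\|^2+\rho Q_n .
\end{equation}
Moreover,
\begin{align*}
\|w_n-\bar v\|^2&=(1+\alpha)\|u_n-\bar v\|^2-\alpha\|u_{n-1}-\bar v\|^2+\alpha(1+\alpha)\|s_n\|^2,\\
\|s_{n+1}-\alpha s_n\|^2&\ge(1-\alpha)\|s_{n+1}\|^2-\alpha(1-\alpha)\|s_n\|^2 .
\end{align*}
Define
\[
E_n=\|u_n-\bar v\|^2-\alpha\|u_{n-1}-\bar v\|^2+\tau(1-\alpha)\|s_n\|^2 .
\]
Then \eqref{ustep} implies $E_{n+1}\le E_n-c_2\|s_n\|^2+\rho Q_n$, where $c_2=\tau(1-\alpha)^2-\alpha(1+\alpha)$ is positive by \eqref{tau}. By Lemma \ref{elem}(i) and \eqref{tau},
\begin{equation}\label{Eform}
E_n=(1-\alpha)\|x_n-\bar v\|^2+c_3\|s_n\|^2,\qquad c_3=\tau(1-\alpha)-\frac{\alpha}{1-\alpha}>0 .
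\end{equation}
Together with \eqref{id2}, this shows that $(1+\|w_n\|)^2$ is at most a constant multiple of $1+E_n$. So there is $M_1>0$ such that, for all large $n$,
\begin{equation}\label{energy}
E_{n+1}\le E_n-c_2\|s_n\|^2-\rho c_1d_n^2+2\rho\lambda_nf(z_n,\bar v)+M_1e_n(1+E_n).
\end{equation}

By pseudomonotonicity, $f(z_n,\bar v)\le0$. Lemma \ref{elem}(ii), applied to $1+E_n$, shows that $\{E_n\}$ converges and that $\sum(\|s_n\|^2+d_n^2)<\infty$. By \eqref{id2}, the sequences $\|x_n-z_n\|$ and $\|x_{n+1}-z_n\|$ are square summable. By \eqref{Eform}, $\lim\|x_n-\bar v\|$ exists. Hence $\lim\|z_n-\bar v\|$ exists, and all four sequences are bounded. Finally, $\sum\lambda_n\Delta_n<\infty$, because $\lambda_n\Delta_n\le d_n^2/2$ off $I$, while \eqref{cost} applies on $I$.
\end{proof}

If the stepsizes tend to zero, $d_n\to0$ no longer implies $r_n\to0$. The next lemma is our substitute.

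\begin{lemma}\label{resid}\leavevmode
\begin{enumerate}
\item[(i)] $\Delta_n=\omega_nd_n$ with $0\le\omega_n\to0$. In particular, $\Delta_n\to0$.
\item[(ii)] $\liminf r_n=0$.
\item[(iii)] Let $\theta>0$ and $\varepsilon>0$. For large $n$, let $m(n)$ be the largest index $m\le n$ with $r_m<\varepsilon$. Then $\|z_n-z_{m(n)}\|\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from (U) and \eqref{pos}, since the iterates are bounded and $d_n\to0$. We take $\omega_n=0$ when $d_n=0$.

Fix $\varepsilon>0$. If $r_n\ge\varepsilon$, then $0<\lambda_n\le d_n/\varepsilon$. The first term of the minimum in \eqref{step} is then at most $d_n\sqrt{\varepsilon^{-2}+\theta}$, while the second equals $\mu d_n/(2\omega_n)$. By (i), there is $N_\varepsilon$ such that
\begin{equation}\label{nocut}
n\ge N_\varepsilon\ \text{ and }\ r_n\ge\varepsilon\quad\Longrightarrow\quad
\lambda_n\le\lambda_{n+1}=\sqrt{\lambda_n^2+p_n}\le d_n\sqrt{\varepsilon^{-2}+\theta}.
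\end{equation}

(ii) Suppose that $r_n\ge\varepsilon$ for all large $n$. By \eqref{nocut}, $\{\lambda_n\}$ is eventually nondecreasing. Then $d_n\ge\varepsilon\lambda_n$ stays away from zero, which contradicts \eqref{sums}.

(iii) By \eqref{sums}, $\{G_n\}$ is bounded, so $p_n\ge\theta'd_n^2$ for some $\theta'>0$. If $j\ge N_\varepsilon$ and $r_j\ge\varepsilon$, then \eqref{nocut} gives
\[
\lambda_{j+1}-\lambda_j=\frac{p_j}{\lambda_{j+1}+\lambda_j}\ge c_\varepsilon d_j,\qquad c_\varepsilon=\frac{\theta'}{2\sqrt{\varepsilon^{-2}+\theta}} .
\]
By (ii), $m(n)\to\infty$. Suppose that $N_\varepsilon\le m(n)<n$. Summing over $m(n)<j<n$ gives
\[
c_\varepsilon\sum_{m(n)<j<n}d_j\le\lambda_n\le\frac{d_n}{\varepsilon}.
\]
By \eqref{id2}, $\|x_{j+1}-x_j\|\le\sqrt2\,\gamma d_j$. Therefore
\[
\|x_n-x_{m(n)}\|\le\sqrt2\,\gamma\Big(d_{m(n)}+\frac{d_n}{\varepsilon c_\varepsilon}\Big).
\]
This bound is trivially true when $m(n)=n$, and its right side tends to zero. Since $\|x_n-z_n\|\to0$, the claim follows.
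\end{proof}

For monotone $f$ we use a different argument, which works for $\theta=0$ as well. From an index with small residual we start an exact proximal point sequence. Its residual never increases, and $\{x_n\}$ stays close to it forever. Comparisons of this kind are familiar from the theory of almost-orbits; see \cite[Section 8]{PS}.

\begin{lemma}\label{shadow}
If $f$ is monotone on $\CC$, then
\[
\Phi_n:=\inf\{\|x_n-q\|+\|\xi\|:(q,\xi)\in\Gamma\}\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
Put $h_n=\gamma\lambda_n$. Multiplying \eqref{key} by $\gamma$, and using \eqref{id2} and Lemma \ref{minty}(iii), we obtain
\begin{equation}\label{almost}
\langle x_{n+1}-x_n+h_n\xi,\ z_n-q\rangle\le h_n\Delta_n\qquad\forall(q,\xi)\in\Gamma .
\end{equation}
Fix $m$. By Lemma \ref{minty}(ii), there are pairs $(q_n,\xi_n)\in\Gamma$, $n\ge m$, with
\[
q_m+\xi_m=z_m,\qquad q_{n+1}+h_n\xi_{n+1}=q_n\quad(n\ge m).
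\]
By Lemma \ref{minty}(iii) and \eqref{gap},
\[
\|\xi_m\|^2\le-f(z_m,q_m)\le\sqrt2\,r_m\|\xi_m\|+\Delta_m,
\qquad\langle\xi_{n+1}-\xi_n,-h_n\xi_{n+1}\rangle\ge0 .
\]
The second inequality implies $\|\xi_{n+1}\|\le\|\xi_n\|$. Hence
\begin{equation}\label{xi}
\|\xi_n\|\le\|\xi_m\|\le\sqrt2\,r_m+\sqrt{\Delta_m}\qquad(n\ge m).
\end{equation}
Let $\zeta_n=(x_{n+1}-q_{n+1})-(x_n-q_n)=x_{n+1}-x_n+h_n\xi_{n+1}$. Applying \eqref{almost} to $(q_{n+1},\xi_{n+1})$, we get
\begin{align*}
\|x_{n+1}-q_{n+1}\|^2-\|x_n-q_n\|^2
&=2\langle\zeta_n,z_n-q_{n+1}\rangle+2\langle\zeta_n,x_{n+1}-z_n\rangle-\|\zeta_n\|^2\\
&\le2\gamma\lambda_n\Delta_n+\|x_{n+1}-z_n\|^2 .
\end{align*}
Thus, for all $n\ge m$,
\begin{equation}\label{track}
\|x_n-q_n\|^2\le\big(\|x_m-z_m\|+\|\xi_m\|\big)^2+\sum_{j\ge m}\big(2\gamma\lambda_j\Delta_j+\|x_{j+1}-z_j\|^2\big).
\end{equation}
Inequalities \eqref{xi} and \eqref{track} bound $\sup_{n\ge m}\Phi_n$. By Lemma \ref{resid}(ii), we may let $m\to\infty$ along indices with $r_m\to0$. The bound then tends to zero, by \eqref{sums} and Lemma \ref{resid}(i).
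\end{proof}

\begin{theorem}\label{main}
Let Assumptions \ref{AB} and \ref{AP} hold, and let $\theta\ge0$. The sequences $\{w_n\}$, $\{y_n\}$ and $\{z_n\}$ of Algorithm \ref{ALG} converge weakly to a common point of $\EP$ in each of the following cases:
\begin{enumerate}
\item[(a)] $f$ is monotone on $\CC$;
\item[(b)] {\rm(B4)} holds and $\theta>0$;
\item[(c)] {\rm(B4)} holds and $\HH$ is finite dimensional;
\item[(d)] {\rm(B4)} and {\rm(H$_1$)} hold.
\end{enumerate}
Moreover, whenever {\rm(B4)} holds, $\{z_n\}$ has exactly one weak cluster point $\bar v$ in $\EP$. There are subsequences with $r_{n_j}\to0$, and $z_{n_j}\rightharpoonup\bar v$ along each of them.
\end{theorem}

\begin{proof}
Since $d_n\to0$, it is enough to consider $\{z_n\}$. This sequence is bounded, and its weak cluster points lie in $\CC$. By Lemma \ref{bounded}, we may apply Lemma \ref{opial} with $S=\EP$.

We begin with the last assertion. Subsequences with $r_{n_j}\to0$ exist by Lemma \ref{resid}(ii). If $z^*$ is a weak cluster point of such a subsequence $\{z_{n_j}\}$, then \eqref{gap}, $\Delta_n\to0$ and (B4) give $f(z^*,q)\ge0$ for every $q\in\CC$. So $z^*\in\EP$. By Lemma \ref{opial}, $\{z_n\}$ has only one weak cluster point $\bar v$ in $\EP$. Hence $z_{n_j}\rightharpoonup\bar v$.

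(a) By Lemma \ref{shadow} and \eqref{sums}, there are $(q_n,\xi_n)\in\Gamma$ with $\|z_n-q_n\|\to0$ and $\xi_n\to0$. Suppose that $z_{n_j}\rightharpoonup z^*$, so that $q_{n_j}\rightharpoonup z^*$. For $z\in\CC$, the function $f(z,\cdot)$ is weakly lower semicontinuous. By Lemma \ref{minty}(iii),
\[
f(z,z^*)\le\liminf_jf(z,q_{n_j})\le\lim_j\langle\xi_{n_j},q_{n_j}-z\rangle=0 .
\]
Lemma \ref{minty}(i) gives $z^*\in\EP$, and Lemma \ref{opial} gives weak convergence.

(b) Suppose that $z_{n_j}\rightharpoonup z^*$. Let $\varepsilon>0$, and let $m(n)$ be as in Lemma \ref{resid}(iii). Then $z_{m(n_j)}\rightharpoonup z^*$, $m(n_j)\to\infty$ and $r_{m(n_j)}<\varepsilon$. By (B4) and \eqref{gap},
\[
f(z^*,q)\ge\limsup_jf(z_{m(n_j)},q)\ge-\sqrt2\,\varepsilon\sup_n\|q-z_n\|\qquad\forall q\in\CC .
\]
Since $\varepsilon$ is arbitrary, $z^*\in\EP$. Lemma \ref{opial} again gives weak convergence.

(c) A subsequence of $\{z_n\}$ converges to $\bar v$ in norm, and $\lim\|z_n-\bar v\|$ exists. Hence $z_n\to\bar v$.

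(d) The iterates are bounded, so $\Delta_n\le Ld_n^2$ for some $L>0$. By \eqref{step} and induction,
\begin{equation}\label{lower}
\lambda_n\ge\underline\lambda:=\min\{\lambda_0,\mu/(2L)\}\qquad\forall n\ge0 .
\end{equation}
Thus $r_n\to0$, and the last assertion applies to the whole sequence.
\end{proof}

\begin{remark}
By Remarks \ref{remVI} and \ref{rempar}, case (d) with $\theta=0$ contains \cite[Theorem 3.8]{NIOOA}. Cases (a), (b) and (c) need no Lipschitz-type or H\"older-type inequality, even locally. In (b), (c) and (d), pseudomonotonicity is used only through the inequality $f(z,\bar v)\le0$ for $z\in\CC$ and $\bar v\in\EP$.
\end{remark}

\section{Convergence Rate}\label{rate}

Both theorems of this section hold for every $\theta\ge0$, and neither uses (B4). The first shows that the method adapts to an unknown H\"older exponent. For variational inequalities in $\R^m$, the order $O(N^{-\nu/2})$ was obtained in \cite{DL} with stepsizes that depend on the H\"older data.

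\begin{theorem}\label{holder}
Let Assumptions \ref{AB} and \ref{AP} hold, and let $f$ satisfy {\rm(H$_\nu$)} for some $\nu\in(0,1]$. Then
\[
R_N:=\min_{0\le n\le N}r_n=o(N^{-\nu/2}).
\]
Moreover, there is $M>0$, independent of $N$, such that every index $n$ attaining this minimum satisfies
\[
f(z_n,q)\ge-MR_N(1+\|q-z_n\|)\qquad\forall q\in\CC .
\]
\end{theorem}

\begin{proof}
The second assertion follows from \eqref{gap}, because $\Delta_n=\omega_n\lambda_nr_n$ and $\{\omega_n\lambda_n\}$ is bounded.

For the first, we may assume that $R_N>0$ for all $N$. The iterates are bounded, so $\Delta_n\le Ld_n^{1+\nu}$ for some $L>0$. If $n\le N$ and $\lambda_{n+1}<\lambda_n$, then
\[
\lambda_{n+1}=\frac{\mu d_n^2}{2\Delta_n}\ge\frac{\mu}{2L}(\lambda_nr_n)^{1-\nu}\ge\frac{\mu}{2L}(\lambda_{n+1}R_N)^{1-\nu}.
\]
Solving for $\lambda_{n+1}$ and using induction, we find
\[
\lambda_n\ge\min\Big\{\lambda_0,\ \Big(\frac{\mu}{2L}\Big)^{1/\nu}R_N^{(1-\nu)/\nu}\Big\}\qquad(0\le n\le N).
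\]
Since $R_N\le r_0$, there is $c>0$, independent of $N$, such that $d_n=\lambda_nr_n\ge cR_N^{1/\nu}$ for $n\le N$. By \eqref{sums},
\[
\frac N2\,c^2R_N^{2/\nu}\le\sum_{N/2\le n\le N}d_n^2\longrightarrow0 .\qedhere
\]
\end{proof}

The second theorem removes the restriction $\alpha=0$ from \cite[Theorem 4.1]{NIOOA}. For a linear rate of a related inertial method under \eqref{LT}, see \cite{SITV}.

\begin{theorem}\label{linear}
Let Assumptions \ref{AB} and \ref{AP} hold, and let $f$ be $\beta$-strongly pseudomonotone on $\CC$. Then $\{w_n\}$, $\{y_n\}$ and $\{z_n\}$ converge strongly to the unique solution $\bar v$. If {\rm(H$_1$)} also holds, the convergence is $R$-linear: the errors are $O(\vartheta^n)$ for some $\vartheta\in(0,1)$.
\end{theorem}

\begin{proof}
Let $\bar v\in\EP$. Then $f(z,\bar v)\le-\beta\|z-\bar v\|^2$ for $z\in\CC$, so there is no other solution. By \eqref{gap},
\[
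\beta\|z_n-\bar v\|^2\le\sqrt2\,r_n\|z_n-\bar v\|+\Delta_n .
\]
Lemma \ref{resid} gives $\liminf\|z_n-\bar v\|=0$, and the limit exists by Lemma \ref{bounded}. Since $d_n\to0$, all three sequences converge strongly to $\bar v$.

Under (H$_1$), the bound \eqref{lower} holds. By Lemma \ref{bad}, the set $I$ is then finite, so $e_n=0$ for large $n$. For such $n$, \eqref{energy} gives
\[
E_{n+1}\le E_n-V_n,\qquad V_n:=c_2\|s_n\|^2+\rho c_1d_n^2+2\rho\underline\lambda\beta\|z_n-\bar v\|^2 .
\]
By \eqref{id2}, $\|x_n-\bar v\|\le\frac{\alpha^2}{1-\alpha}\|s_n\|+d_n+\|z_n-\bar v\|$. Hence \eqref{Eform} gives $V_n\ge cE_n$ for some $c\in(0,1)$. Thus $E_{n+1}\le(1-c)E_n$ and $V_n\le E_n$ for large $n$. It follows that $d_n$ and $\|z_n-\bar v\|$ are $O((1-c)^{n/2})$, which proves the claim.
\end{proof}

\section{Examples}\label{examples}

The examples in this section are analytical. The first is covered by our results but not by those of \cite{NIOOA}, and the other three mark the limits of Theorem \ref{main}. In all of them $\CC=\HH$. If $f(w,y)=\langle Aw,y-w\rangle$, then $T_n=\HH$ and
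\begin{equation}\label{free}
z_n=w_n-\lambda_nAw_n,\qquad y_{n+1}=w_n-\lambda_nAz_n,\qquad\lambda_n\Delta_n=\|y_{n+1}-z_n\|^2 .
\end{equation}
If $\alpha=0$, then $w_{n+1}=w_n+\rho(y_{n+1}-w_n)$. Any prescribed $w_0$ is obtained by taking the four starting points equal to it.

\begin{exm}[A problem satisfying neither (B2) nor (B4)]
Let $\HH=L^2([0,1])$, $0<\nu<1$ and $\psi(t)=\operatorname{sign}(t)|t|^\nu$. Define
\[
(Ax)(t)=\psi(x(t))+\int_0^tx(s)\,ds,\qquad f(w,y)=\langle Aw,y-w\rangle .
\]
Then $A$ is monotone, $A0=0$ and $\|Aw-Az\|\le2\|w-z\|^\nu+\|w-z\|$. So Theorems \ref{main}(a) and \ref{holder} apply.

For the constant function $t>0$ we have $\Delta(t,0,t)\ge t^{1+\nu}$ and $d(t,0,t)^2=2t^2$. Thus \eqref{LT} fails in every neighbourhood of the solution $0$. Next, let $\chi$ be $1$-periodic, equal to $2$ on $[0,\frac13)$ and to $-1$ on $[\frac13,1)$. Then $\chi_n:=\chi(n\,\cdot)\rightharpoonup0$, and for a constant $M$,
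\[
f(\chi_n,-M)\longrightarrow\tfrac13\big(M(2-2^\nu)-2^{1+\nu}-2\big).
\]
For large $M$ this limit exceeds $f(0,-M)=0$, so (B4) fails.
\end{exm}

\begin{exm}[Condition (G) cannot be omitted]
Let $\HH=\R$ and $Ax=|x|^\eta x$, where $\eta>0$ is arbitrarily small. The associated $f$ is monotone and satisfies (B3), (B4), (B5) and (H$_1$). Take $\alpha=0$ and any admissible $\delta,\mu,\theta$. Put $t_n=\lambda_n|w_n|^\eta$.

By \eqref{step} and \eqref{free}, $\lambda_{n+1}\ge\mu\lambda_n/2$. If $t_n\ge2$, then $w_{n+1}=\big(1+\rho t_n(t_n-1)^{1+\eta}\big)w_n$, and so
\[
|w_{n+1}|\ge(1+\rho t_n)|w_n|,\qquad t_{n+1}\ge\frac\mu2(1+\rho t_n)^\eta\,t_n .
\]
Choose $|w_0|$ so large that $t_0\ge2$ and $\mu(1+\rho t_0)^\eta\ge2$. Then $\{t_n\}$ is nondecreasing and $|w_n|\to\infty$. Hence the linear growth in Remark \ref{remVI} cannot be replaced by any higher power.
\end{exm}

\begin{exm}[Condition (U) cannot be omitted]
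Let $\HH=\R$, with $Ax=3$ for $x>0$ and $Ax=\min\{1,x+2\}$ for $x<0$. Put $f(w,y)=(y-w)Aw$ for $w\ne0$, and $f(0,y)=\max\{y,3y\}$. Then $f$ is monotone, satisfies (B3) and (B4), and has $\EP=\{-2\}$. Condition (G) follows from $|f(w,y)|\le(3+|w|)|y-w|$.

Take $\alpha=\theta=0$, $\delta\in[0,1)$, $\mu=\frac14$, $\lambda_0=\frac13$ and $w_0=\frac{32}{19}\rho\lambda_0$. Suppose that $w_n=\frac{32}{19}\rho\lambda_n$. Then $z_n=w_n-3\lambda_n\in(-1,0)$ and $y_{n+1}=w_n-\lambda_n$, so $d_n^2=13\lambda_n^2$ and $\Delta_n=4\lambda_n$. Therefore
\[
\lambda_{n+1}=\tfrac{13}{32}\lambda_n,\qquad w_{n+1}=w_n-\rho\lambda_n=\tfrac{32}{19}\rho\lambda_{n+1}.
\]
By induction $w_n\to0$, which is not a solution.
\end{exm}

\begin{exm}[The condition $\theta>0$ cannot be omitted in case (b)]
Let $\alpha=\theta=0$, $\delta\in[0,1)$, $\mu=\frac14$ and $\lambda_0=\frac1{20}$. We construct a bifunction satisfying Assumptions \ref{AB} and (B4) for which $\{w_n\}$ does not converge weakly. The iterates will follow a rotation that repeatedly comes weakly close to the solution and then returns. At each close approach, the stepsize is forced down.

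\smallskip\noindent\emph{Step 1: the rotation.}
Let $\HH=L^2([0,1];\mathbb C)$, regarded as a real Hilbert space. Let $\epsilon_j$ be the Rademacher functions, and put
\[
\phi=\sum_{j\ge2}\frac{\epsilon_j}{j!},\qquad Bx=i\phi x,\qquad P_k=\frac\pi2(4k)!\quad(k\ge1).
\]
Then $\frac14<|\phi|<1$, so $B$ is injective, $\|B\|\le1$ and $\langle Bx,x\rangle=0$. Distinct sign sequences give distinct values of $\phi$, so a nonzero polynomial in $\phi$ is a nonzero element of $\HH$. Since $4$ divides $(4k)!/j!$ for $j<4k$, we have
\begin{equation}\label{rec}
\|e^{-iP_k\phi}+i\epsilon_{4k}\|_\infty\to0,\qquad\|e^{-4iP_k\phi}-1\|_\infty\to0 .
\end{equation}
For an orthonormal basis $\{o_j\}_{j\ge1}$ of $\HH$, let $|x|_*=(\sum_j2^{-j}\langle x,o_j\rangle^2)^{1/2}$. This norm satisfies $|x|_*\le\|x\|$ and induces the weak topology on bounded sets. Put $g_0(x)=\min\{1,|x|_*\}$.

\smallskip\noindent\emph{Step 2: the trajectory.}
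We define the sequences first and the bifunction afterwards. Some indices will be \emph{marked}. Start from $w_0=1$ and $t_0=0$. Let $a_n=4\lambda_ng_0(w_n)$ if $n$ is marked, and $a_n=\lambda_ng_0(w_n)$ otherwise. Put
\begin{gather*}
z_n=w_n-a_nBw_n,\qquad b_n=\lambda_ng_0(z_n),\qquad y_{n+1}=w_n-b_nBz_n,\\
w_{n+1}=w_n-\rho b_nBz_n,\qquad t_{n+1}=t_n+\rho b_n,\qquad
\lambda_{n+1}=\lambda_n\min\Big\{1,\frac{d_n^2}{8\|y_{n+1}-z_n\|^2}\Big\}.
\end{gather*}
Fix positive integers $L_k$ with $2^{-L_k}P_{k+1}\le2^{-k}$. If there is a first index $n_k$ with $t_{n_k}\ge P_k$, we mark the block $n_k,\dots,n_k+L_k-1$. No other index is marked. Whether $n$ is marked depends only on $t_0,\dots,t_n$, so the recursion is well defined.

Suppose that $0<\|w_n\|\le1$. Then $0<a_n\le g_0(w_n)/5\le\frac15$ and $|g_0(z_n)-g_0(w_n)|\le a_n$. Hence
\[
\tfrac15a_n\le b_n\le\tfrac65a_n,\qquad\text{and}\qquad b_n\le\tfrac3{10}a_n\ \text{ if $n$ is marked}.
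\]
We have $w_{n+1}=m_nw_n$, where $m_n=1-i\rho b_n\phi-\rho a_nb_n\phi^2$ and
\[
0<|m_n|^2=1-\rho b_n\phi^2\big(2a_n-\rho b_n(1+a_n^2\phi^2)\big)<1 .
\]
By induction, $\{\|w_n\|\}$ is positive and strictly decreasing. If $n$ is marked, then
\[
\|y_{n+1}-w_n\|\le\tfrac3{10}a_n\sqrt{1+a_n^2}\,\|Bw_n\|\le\tfrac13\|w_n-z_n\| .
\]
So $\|y_{n+1}-z_n\|\ge\frac23\|w_n-z_n\|$, and $\lambda_{n+1}\le\frac{13}{32}\lambda_n\le\frac12\lambda_n$. Since $b_n\le\lambda_n$, it follows that
\begin{equation}\label{block}
0\le t_n-P_k\le3\lambda_{n_k-1}\qquad(n_k\le n\le n_k+L_k).
\end{equation}
In particular, the blocks are disjoint.

\smallskip\noindent\emph{Step 3: asymptotics.}
We claim that $\sum b_n^2<\infty$. The marked indices contribute a finite amount, because each at least halves the stepsize. The indices with $t_n<P_1$ satisfy $\sum\rho b_n\le P_1+1$ and $b_n\le1$. The unmarked indices with $P_k\le t_n<P_{k+1}$ satisfy $\sum\rho b_n\le P_{k+1}$ and $b_n\le2^{-L_k}$, so they contribute at most $2^{-k}/\rho$. This proves the claim.

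Since $a_n\le5b_n$, we have $m_n=\exp(-i\rho b_n\phi+O(b_n^2))$ uniformly. Therefore
\begin{equation}\label{asym}
\|w_n-e^{-it_n\phi}W\|_\infty\to0
\end{equation}
for a bounded function $W$ with $|W|$ bounded away from zero. If there are infinitely many blocks, then $\lambda_n\to0$. In that case \eqref{rec}, \eqref{block}, \eqref{asym} and $\epsilon_{4k}W\rightharpoonup0$ show that $|w_n|_*\to0$ along the marked indices.

\smallskip\noindent\emph{Step 4: the bifunction.}
The points $w_j$ and $z_j$ are polynomials in $\phi$ of degrees exactly $2j$ and $2j+1$, so they are all distinct. No $w_n$ is a weak cluster point of $\{w_j\}$ or $\{z_j\}$, because $\|w_n\|>\lim\|w_j\|=\lim\|z_j\|$. Hence, for each marked $n$, there is $\eta_n\in(0,|w_n|_*/2]$ such that $\{x:|x-w_n|_*<\eta_n\}$ contains none of these points except $w_n$. With the convention $\sup\emptyset=0$, define
\[
g(x)=g_0(x)\Big(1+3\sup_{n\text{ marked}}\max\Big\{0,1-\frac{|x-w_n|_*}{\eta_n}\Big\}\Big),\qquad Ax=g(x)Bx .
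\]
The $n$th term of the supremum vanishes where $|x|_*\ge\frac32|w_n|_*$. By Step 3, each $x\ne0$ has a $|\cdot|_*$-neighbourhood on which only finitely many terms are nonzero. Since also $g_0\le g\le4g_0$, the function $g$ is $|\cdot|_*$-continuous on all of $\HH$. So it is sequentially weakly continuous. Closed balls of $\HH$ are $|\cdot|_*$-compact, so $g$ is uniformly continuous on bounded sets for $|\cdot|_*$, and therefore for $\|\cdot\|$.

Let $f(w,y)=\langle Aw,y-w\rangle=g(w)\langle Bw,y\rangle$. It satisfies (B3) and (B4), and it satisfies (B2$'$) by Remark \ref{remVI}, as $\|Ax\|\le4\|x\|$. Since $g>0$ away from $0$, we have $\EP=\{0\}$. If $f(w,y)\ge0$, then $\langle Bw,y\rangle\ge0$, and so $f(y,w)=-g(y)\langle Bw,y\rangle\le0$. Thus $f$ is pseudomonotone. Finally, $\lambda_ng(w_n)=a_n$ and $\lambda_ng(z_n)=b_n$ for all $n$. By \eqref{free}, the sequences of Step 2 are those of Algorithm \ref{ALG} for this $f$.

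\smallskip\noindent\emph{Step 5: failure of weak convergence.}
By the last assertion of Theorem \ref{main}, $0$ is a weak cluster point of $\{w_n\}$. If $\{t_n\}$ were bounded, \eqref{asym} would make $\{w_n\}$ converge strongly to a nonzero limit. Hence $t_n\to\infty$. Since $t_{n+1}-t_n\to0$, there are indices $j_k\to\infty$ with $t_{j_k}-4P_k\to0$. By \eqref{rec} and \eqref{asym}, $w_{j_k}\to W\ne0$. So $\{w_n\}$ has two weak cluster points, and one of them is not a solution. Every block occurs, so in this example the stepsizes do tend to zero.
\end{exm}

\section{Conclusion}

The self-adaptive subgradient extragradient method with inertial and correction terms does not need the Lipschitz-type condition or a positive lower bound on its stepsizes. Under (G) and (U), the original rule converges weakly for monotone problems, and converges for pseudomonotone problems satisfying (B4) in finite dimension. The rule \eqref{step} with $\theta>0$ extends the latter result to weak convergence in every Hilbert space. Our examples show that (G), (U) and the extra term cannot simply be dropped. We do not claim that the parameter region \eqref{par} is the largest possible, and we have not studied the choice of $\theta$ numerically.

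\begin{thebibliography}{99}

\bibitem{AA} F. Alvarez and H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, \emph{Set-Valued Anal.} 9 (2001), 3--11.

\bibitem{AC} H. Attouch and A. Cabot, Convergence of a relaxed inertial proximal algorithm for maximally monotone operators, \emph{Math. Program.} 184 (2020), 243--287.

\bibitem{BL} F. Bach and K. Y. Levy, A universal algorithm for variational inequalities adaptive to smoothness and noise, arXiv:1902.01637 (2019).

\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{BO} E. Blum and W. Oettli, From optimization and variational inequalities to equilibrium problems, \emph{Math. Student} 63 (1994), 123--145.

\bibitem{BSV} R. I. Bo\c t, M. Sedlmayer and P. T. Vuong, A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs, arXiv:2003.07886 (2020).

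\bibitem{CGR} Y. Censor, A. Gibali and S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, \emph{J. Optim. Theory Appl.} 148 (2011), 318--335.

\bibitem{CRSN} A. Chakraborty, A. Rodomanov, S. U. Stich and A. Nedi\'c, Universal extra-gradient method for stochastic variational inequalities, arXiv:2611.29407 (2026).

\bibitem{CLH} Z. Chu, H. Liu and Y. Huang, Parameter-free adaptive extragradient methods for generalized-smooth variational inequalities, arXiv:2610.14839 (2026).

\bibitem{CH} P. L. Combettes and S. A. Hirstoaga, Equilibrium programming in Hilbert spaces, \emph{J. Nonlinear Convex Anal.} 6 (2005), 117--136.

\bibitem{DIS} V. Dadashi, O. S. Iyiola and Y. Shehu, The subgradient extragradient method for pseudomonotone equilibrium problems, \emph{Optimization} 69 (2020), 901--923.

\bibitem{DL} C. D. Dang and G. Lan, On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators, \emph{Comput. Optim. Appl.} 60 (2015), 277--310.

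\bibitem{DHF} L. Deng, R. Hu and Y. Fang, A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces, arXiv:2006.04022 (2020).

\bibitem{IOZ} C. Izuchukwu, G. Ogwo and B. Zinsou, A new inertial condition on the subgradient extragradient method for solving pseudomonotone equilibrium problem, arXiv:2310.20368 (2023).

\bibitem{Kor} G. M. Korpelevich, The extragradient method for finding saddle points and other problems, \emph{Ekonom. Mat. Metody} 12 (1976), 747--756.

\bibitem{LY} H. Liu and J. Yang, Weak convergence of iterative methods for solving quasimonotone variational inequalities, \emph{Comput. Optim. Appl.} 77 (2020), 491--508.

\bibitem{NIOOA} C. E. Nwakpa, C. Izuchukwu, C. C. Okeke, D. Uzun Ozsahin and A. Adamu, Solving equilibrium problem with new inertial technique, arXiv:2511.18642 (2025).

\bibitem{OLLTP} K. Oikonomidis, E. Laude, P. Latafat, A. Themelis and P. Patrinos, Adaptive proximal gradient methods are universal without approximation, \emph{Proc. 41st International Conference on Machine Learning}, 2024.

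\bibitem{Opial} Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, \emph{Bull. Amer. Math. Soc.} 73 (1967), 591--597.

\bibitem{OTL} H. Ou, A. Themelis and P. Latafat, An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity, arXiv:2609.15936 (2026).

\bibitem{OAM} A. O.-E. Owolabi, T. O. Alakoya and O. T. Mewomo, A self-adaptive inertial extragradient method for a class of split pseudomonotone variational inequality problems, \emph{Open Math.} 21 (2023), doi:10.1515/math-2022-0571.

\bibitem{PS} J. Peypouquet and S. Sorin, Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time, arXiv:0905.1270 (2009).

\bibitem{QMN} T. D. Quoc, L. D. Muu and V. H. Nguyen, Extragradient algorithms extended to equilibrium problems, \emph{Optimization} 57 (2008), 749--776.

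\bibitem{SS} P. Santos and S. Scheimberg, An inexact subgradient algorithm for equilibrium problems, \emph{Comput. Appl. Math.} 30 (2011), 91--107.

\bibitem{SITV} Y. Shehu, O. S. Iyiola, D. V. Thong and N. T. C. Van, An inertial subgradient extragradient algorithm extended to pseudomonotone equilibrium problems, \emph{Math. Methods Oper. Res.} 93 (2021), 213--242.

\bibitem{SK} L. Shen and F. K{\i}l{\i}n\c{c}-Karzan, Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities, arXiv:2604.07662 (2026).

\bibitem{Vinh} N. T. Vinh, Golden ratio algorithms for solving equilibrium problems in Hilbert spaces, arXiv:1804.01829 (2018).

\end{thebibliography}

\end{document}
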